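\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\set}[1]{\lceil #1 \rfloor}

\title{On the Worst-Case Gain of Vector Linear over Scalar Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Some networks have a vector linear solution but no scalar linear solution. This paper determines how large the resulting gain in rate can be. Consider an acyclic network with $m\geq2$ messages which is solvable with messages and edges of equal size. Over all sufficiently large fields, it has a linear solution with message dimensions $k_1,\dots,k_m$ and edge dimension $n$ whenever $k_i\leq n$ for all $i$ and $\sum_i k_i\leq 2n$. The main result is that nothing more can be guaranteed. For every $d$, a network is constructed which is vector linearly solvable over every finite field, and in which every linear solution with $n\leq d$, over any field, has $\sum_i k_i\leq 2n$. Its number of receivers grows with $d$. Hence the worst-case gain in sum rate over scalar linear coding, or over linear coding of any fixed dimension, is exactly $m/2$. For messages of integer rate $r$ it lies between $mr/(r+1)$ and $m$. It is also shown that, for multicast sessions with given rates and given numbers of receivers, vector linear solvability always implies scalar linear solvability if and only if there is one session or the total rate is at most two.
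\end{abstract}

\section{Introduction and Background}
Scalar linear codes over a large field suffice for multicast \cite{Li}. They do not suffice for general demands: the M-network of M\'edard et al.\ \cite{MeEfHoKa} has a vector solution of dimension two and no scalar linear solution. Scalar linear solutions correspond to representable matroids \cite{DoFrZe,KiMe}. Muralidharan and Rajan \cite{MuRa} showed that vector linear solutions correspond in the same way to representable discrete polymatroids, and used this to construct further networks which separate the two notions. These results leave open how much rate the larger class of codes can gain.

Most known separations concern exact solvability. A network can force the dimension to be a multiple of a given integer \cite{DaRa,CoZe}. Lehman and Lehman \cite{LeLe} forced very large alphabets in this way. They also showed that the effect disappears in their networks when the capacities are slightly increased, and suggested operating slightly below capacity. For multicast, vector codes reduce the alphabet size \cite{EtWa}, but do not increase the rate.

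The closest earlier results on rate come from index coding. Alon et al.\ \cite{AlHa} showed that, over a fixed alphabet, long blocks can beat block length one by an unbounded factor. Haviv's bounds on the minrank of complements of Kneser graphs \cite{Ha} give an unbounded factor against scalar linear codes over all fields. There the vector code is a fractional clique cover, so the factor is at most logarithmic in the number of messages. The polynomial gaps of Blasiak et al.\ \cite{BlKlLu} compare characteristics, and linear with non-linear codes, rather than dimensions.

On the positive side, scalar linear codes suffice for two sessions of unit rate \cite{WaSh,SoCa}. Two unicast sessions of large rates are as hard as the general problem \cite{KaAn}. The first cases in between, namely two unicasts of rates $(1,2)$ and three unicasts of unit rate, are discussed in \cite{SoFe} and \cite{CaLe} respectively.

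This paper makes the following contributions.
\begin{itemize}
\item For all $m\geq2$ and $d\geq1$, a vector linearly solvable network with $m$ messages is constructed on which linear codes of edge dimension at most $d$ have sum rate at most $2$, however the field is chosen (Theorem~\ref{thm:converse}). The vector solution has sum rate $m$. The same construction works for messages of any integer rate.
\item This bound is exact. The message dimensions which can be guaranteed with edge dimension $n$ in every solvable network form the discrete polymatroid with rank function $n\min\{|A|,2\}$ (Theorem~\ref{thm:exact}). The achievability half is an easy consequence of the theory of two sessions. The converse is the new part.
\item Vector codes are shown to be necessary already for two unicasts of rates $(1,2)$ and for three unicasts of unit rate. This determines all the session parameters for which scalar linear codes are as good as vector linear codes (Theorem~\ref{thm:sessions}).
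\end{itemize}

\textbf{\textit{Notations:}} As in \cite{MuRa}, $\set{n}=\{1,\dots,n\}$, and $\epsilon_i$ is the $i^{\text{th}}$ unit vector. The integers modulo $h$ are written $\mathbb{Z}_h$. For a set function $\rho$, $\rho(A\mid B)=\rho(A\cup B)-\rho(B)$. Braces around small sets are omitted.

\section{Preliminaries}
\subsection{Network Coding}
A network is a finite directed acyclic graph with edge set $\mathcal{E}$, in which parallel edges are allowed. The messages $x_1,\dots,x_m$ enter on a set $\mathcal{S}\subseteq\mathcal{E}$ of $m$ input edges, and the other edges are called intermediate. Each node demands a set of messages, and is a receiver if this set is non-empty. For a node $v$, $In(v)$ is the set of edges entering $v$. The set $Out(v)$ consists of the intermediate edges leaving $v$ and the input edges of the messages which $v$ demands.

In a $(k_1,\dots,k_m;n)$ \emph{solution} \cite{MuRa2}, the message $x_i$ has $k_i\geq0$ symbols and each intermediate edge carries $n\geq1$ symbols. At every node $v$, the value of each member of $Out(v)$ is a function of the values on $In(v)$. The \emph{edge dimension} is $n$ and the \emph{sum rate} is $\sum_i k_i/n$. The solution is \emph{linear} if the symbols lie in a field and all these functions are linear. An edge then carries $xM$, where $x=[x_1,\dots,x_m]$ and $M$ is the global encoding matrix of the edge.

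A network is \emph{solvable} if it has an $(n,\dots,n;n)$ solution over a finite alphabet for some $n$. It is \emph{vector linearly solvable} if such a solution can be taken linear, and \emph{scalar linearly solvable} if moreover $n=1$.

\subsection{Discrete Polymatroids}
A \emph{rank function} is a monotone submodular set function $\rho$ with $\rho(\emptyset)=0$. An integer-valued rank function on $\set{m}$ defines the discrete polymatroid \cite{HeHi}
\[
\Big\{k\in\mathbb{Z}_{\geq0}^m:\ \sum_{i\in A}k_i\leq\rho(A)\ \text{ for all }A\subseteq\set{m}\Big\}.
\]
The following is the definition of \cite{MuRa}, with the rank function pulled back to the edges.

\begin{definition}
A network is \emph{discrete polymatroidal} with $\rho_{max}=\kappa>0$ if there is an integer-valued rank function $\rho$ on $\mathcal{E}$ such that
\begin{description}
\item[(P1)] $\rho(A)=\kappa|A|$ for all $A\subseteq\mathcal{S}$,
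\item[(P2)] $\rho(e)\leq\kappa$ for all $e\in\mathcal{E}$,
\item[(P3)] $\rho(In(v))=\rho(In(v)\cup Out(v))$ for all nodes $v$.
\end{description}
It is \emph{matroidal} if this holds with $\kappa=1$.
\end{definition}

A vector linear solution of dimension $\kappa$ gives such a function, through the ranks of the global encoding matrices \cite[Theorem 1]{MuRa}. An $(n,\dots,n;n)$ solution which need not be linear gives a real-valued rank function satisfying (P1)--(P3), through the joint entropies of the edges under independent uniform messages.

\subsection{Concentration of Measure}
Let $Q$ be a finite set, and give $Q^T$ the Hamming distance and the uniform probability measure $\mu$. McDiarmid's inequality \cite{Mc} states the following. If $g:Q^T\to\mathbb{R}$ changes by at most one when one coordinate changes, and $s\geq0$, then
\begin{equation}\label{eq:mcd}
\mu\{g\geq\mathbb{E}g+s\},\ \ \mu\{g\leq\mathbb{E}g-s\}\ \leq\ e^{-2s^2/T}.
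\end{equation}
Suppose that two non-empty sets $A,A'\subseteq Q^T$ are at distance at least $\sigma$, and let $g$ be the distance to $A$. One of $\mathbb{E}g$ and $\sigma-\mathbb{E}g$ is at least $\sigma/2$, so \eqref{eq:mcd} gives
\begin{equation}\label{eq:two}
\min\{\mu(A),\mu(A')\}\leq e^{-\sigma^2/(2T)}.
\end{equation}

\section{Linear Solutions of Discrete Polymatroidal Networks}
This section gives the achievability half of the result. The next lemma is the two-session theorem of \cite{WaSh,SoCa}, stated for rank functions. Its proof follows the region decomposition idea of \cite{SoCa}.

\begin{lemma}\label{lem:pair}
Suppose that a real-valued rank function $\rho$ satisfies (P1)--(P3). Let $i\neq j$ be input edges and let $q\geq|\mathcal{E}|$. When all other messages are set to zero, there is a scalar linear code over $\F_q$ which meets every demand for $x_i$ and $x_j$.
\end{lemma}
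\begin{IEEEproof}
Let $O=\mathcal{S}\setminus\{i,j\}$. Say that $A$ \emph{fixes} $e$ if $\rho(e\mid A\cup O)=0$. By submodularity, if $A$ fixes every member of $B$ and $B$ fixes $e$, then $A$ fixes $e$.

Assign the coding vector $(1,0)$ to $i$, the vector $(0,1)$ to $j$, and the zero vector to the edges of $O$. Call $i$ and $j$ the \emph{origins} of their vectors. Visit the nodes in ancestral order. If the vectors entering a node span a space of dimension at most one, copy a spanning one to all outgoing edges, or use zero if there is none. Otherwise, give an outgoing edge $e$
\begin{itemize}
\item the vector $(1,0)$, if $i$ fixes $e$;
\item the vector $(0,1)$, if $j$ fixes $e$ and $i$ does not;
\item a new vector $(1,c)$ with $c\neq0$ in the remaining case, and call $e$ its origin.
\end{itemize}
Distinct non-zero vectors used by this code are linearly independent. By (P3) and induction, every edge with a non-zero vector is fixed by the origin of that vector, and every edge with the zero vector is fixed by $\emptyset$.

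Let $v$ demand $x_i$. If its incoming vectors span $\F_q^2$, it can decode. They are not all zero, since $In(v)$ fixes $i$ and $\emptyset$ does not. So suppose that the non-zero ones all have the same origin $o$. Then $o$ fixes $i$, and
\[
\rho(O\cup\{o,i\})=\rho(O\cup o)\leq\rho(O)+\kappa=\rho(O\cup i).
\]
Hence $i$ fixes $o$. It follows that $o$ is neither $j$ nor the origin of a new vector. Thus $o=i$, and $v$ receives $x_i$. A demand for $x_j$ is treated in the same way.
\end{IEEEproof}

Let $\mathbb{U}(m,n)$ be the discrete polymatroid on $\set{m}$ with rank function $n\min\{|A|,2\}$. Its members are the vectors $k\in\mathbb{Z}_{\geq0}^m$ with $k_i\leq n$ for all $i$ and $\sum_ik_i\leq2n$. For instance, $\mathbb{U}(4,2)$ is the discrete polymatroid of \cite[Example 3]{MuRa}.

\begin{theorem}\label{thm:ach}
Let a network with $m\geq2$ messages be solvable or discrete polymatroidal. For every $k\in\mathbb{U}(m,n)$ and every field $\F_q$ with $q\geq|\mathcal{E}|$, it has a $(k_1,\dots,k_m;n)$ linear solution over $\F_q$.
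\end{theorem}
\begin{IEEEproof}
List the symbols of $x_1$, then those of $x_2$, and so on. Assign them cyclically to the $n$ coordinates of an edge. Each coordinate gets at most two symbols, because $\sum_ik_i\leq2n$. These belong to different messages, because $k_i\leq n$. Apply Lemma~\ref{lem:pair} in each coordinate separately.
\end{IEEEproof}

\section{Construction of Networks which Require Large Dimension}
The code of Theorem~\ref{thm:ach} serves only two messages in each coordinate. It is now shown that, in the worst case, no linear code of bounded dimension does better.

The network has one source, a layer of relays and a layer of receivers, as in the problem of storage over graphs \cite{LiSu}. Its vector solution uses the subset sums of private information retrieval \cite{ChGo}. The form used here is that of \cite{ShRa,TiSu}, in which the all-zero query needs no answer. The space saved in this way will pay for a tolerance to errors. This tolerance is what defeats codes of small dimension.

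Fix integers $m\geq2$, $r\geq1$ and $d\geq1$. Put
\[
h=r+1,\qquad Q=\mathbb{Z}_h^m,\qquad\theta=h^{-m},
\]
\[
D=2^{(h+1)d+1},\qquad J=4hD.
\]
For a positive integer $T$, put
\[
b=\left\lfloor\frac{\theta T}{2mr}\right\rfloor,\qquad
\sigma=\left\lfloor\frac{b}{hJ}\right\rfloor.
\]
Since $\sigma$ grows linearly with $T$, there is a smallest $T$ for which
\begin{equation}\label{eq:T}
e^{-\sigma^2/(2T)}<\frac{1}{4h}.
\end{equation}
Fix this $T$, and note that
\begin{equation}\label{eq:b}
hJ\sigma\leq b\leq\theta T/4.
\end{equation}
The coordinates $u(1),\dots,u(T)\in Q$ of a word $u\in Q^T$ are called its \emph{slots}. A word is \emph{light} if at least $\theta T/2$ of its slots are equal to $0\in Q$.

\medskip
\noindent\underline{\textbf{CONSTRUCTION OF $\mathcal{N}(m,r,d)$}}\\
\underline{\emph{Step 1:}} Add a source node at which all $m$ messages enter.\\
\underline{\emph{Step 2:}} For every light word $u$, add a relay $u$ with a single incoming edge from the source.\\
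\underline{\emph{Step 3:}} Take every $i\in\set{m}$ and every tuple $(u_0,\dots,u_{h-1})$ of light words with the following property: in all but at most $b$ slots $t$,
\begin{equation}\label{eq:rec}
u_j(t)=u_0(t)+j\epsilon_i\quad\text{for all }j\in\mathbb{Z}_h.
\end{equation}
Add a receiver which demands $x_i$ and has one incoming edge from each of the relays $u_0,\dots,u_{h-1}$.

\begin{example}
Let $r=1$. A slot is then a subset of $\set{m}$, and each receiver has two incoming edges. It demands $x_i$ when its two words differ exactly in the element $i$, in nearly all slots. If no exceptional slots were allowed, there would be a scalar linear solution: send to relay $u$ the sum of the messages in $u(1)$. With the exceptional slots, no set of $b$ slots serves all the receivers.
\end{example}

\begin{lemma}\label{lem:sol}
Over every finite field, $\mathcal{N}(m,r,d)$ has an $(rn,\dots,rn;n)$ linear solution for some $n$. If the field has at least $T$ elements, one can take $n=T$.
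\end{lemma}
\begin{IEEEproof}
Let $q\geq T$. Split $x_i$ into $r$ vectors $x_{i,a}\in\F_q^T$, indexed by the non-zero $a\in\mathbb{Z}_h$, and put $x_{i,0}=0$. Let $H$ be a $T\times b$ Vandermonde matrix, so that any $b$ of its rows are independent. Send to relay $u$
\begin{itemize}
\item the symbol $y_u(t)=\sum_{i=1}^m x_{i,u(t)_i}(t)$, for every slot $t$ with $u(t)\neq0$;
\item the vectors $x_{i,a}H$, for all $i$ and all $a\neq0$.
\end{itemize}
The first part has at most $T-\theta T/2$ symbols, because $u$ is light. The second has $mrb\leq\theta T/2$ symbols. So the total is at most $T$. Each relay forwards what it receives. In a slot with $u(t)=0$, the value $y_u(t)=0$ is known without being sent.

Consider a receiver which demands $x_i$, and a slot $t$ in which \eqref{eq:rec} holds. Its $h$ symbols $y_{u_j}(t)$ are, in a known order, the values
\[
x_{i,a}(t)+z,\qquad a\in\mathbb{Z}_h,
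\]
where $z$ is the same for all $a$. The value for $a=0$ is $z$ itself. Hence the receiver finds every $x_{i,a}(t)$. At most $b$ coordinates of each $x_{i,a}$ remain unknown, and they are determined by $x_{i,a}H$.

If $q<T$, use this code over an extension field with at least $T$ elements, and regard that field as a vector space over $\F_q$.
\end{IEEEproof}

When the alphabet is bounded, the edge functions colour the words with boundedly many colours, and \eqref{eq:two} can be applied to the colour classes. Such uses of concentration go back to Bollob\'as and Erd\H{o}s \cite{BoEr}. Here the field may be much larger than the network, so every relay may have its own matrix. The next lemma replaces the repeated colour by a repeated linear span. Let $B(u,t)$ denote the closed ball of radius $t$ about $u$ in $Q^T$.

\begin{lemma}\label{lem:span}
Let $\F$ be any field and let $\alpha:Q^T\to\F^D$ be any map. There are a subspace $L\subseteq\F^D$, a radius $t_0\leq J\sigma$ and a set $A\subseteq Q^T$ such that $\mu(A)>1-\frac{3}{4h}$ and, for every $u\in A$, the span of $\alpha(B(u,t_0))$ is exactly $L$.
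\end{lemma}
\begin{IEEEproof}
Put $\eta=1/(4h)$, and let $L(u,t)$ be the span of $\alpha(B(u,t))$. For $j=0,\dots,J$, the mean of $\dim L(u,j\sigma)$ over $u$ is non-decreasing in $j$ and lies in $[0,D]$. So one of its $J$ increments is at most $D/J=\eta$. Dimensions are integers. Hence, for some $t_0=j\sigma$, the set
\[
G=\{u:\ L(u,t_0)=L(u,t_0+\sigma)\}
\]
has measure at least $1-\eta$.

If $u,v\in G$ are at distance at most $\sigma$, then
\[
L(u,t_0)\subseteq L(v,t_0+\sigma)=L(v,t_0).
\]
By symmetry, $L(u,t_0)=L(v,t_0)$. Partition $G$ into classes according to the subspace $L(u,t_0)$. Different classes are then at distance more than $\sigma$.

Let $U$ be a minimal union of classes with $\mu(U)\geq\eta$, and let $A$ be one of the classes in $U$. By minimality, $\mu(U\setminus A)<\eta$. By \eqref{eq:two} and \eqref{eq:T}, $\mu(G\setminus U)<\eta$. Hence $\mu(A)>1-3\eta$. Take $L$ to be the subspace which belongs to $A$.
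\end{IEEEproof}

To apply the lemma, rank conditions are made multilinear by passing to minors. This is the exterior algebra device of Lov\'asz \cite{Lo}.

\begin{theorem}\label{thm:converse}
The network $\mathcal{N}(m,r,d)$ has a linear solution of sum rate $mr$ over every finite field, with all messages of rate $r$. Every $(k_1,\dots,k_m;n)$ linear solution with $n\leq d$, over any field, satisfies
\begin{equation}\label{eq:main}
k_1+\dots+k_m\leq(r+1)n.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first statement is Lemma~\ref{lem:sol}. Suppose that a linear solution over a field $\F$, with $n\leq d$, violates \eqref{eq:main}. After setting some message symbols to zero, it may be assumed that the total number of message symbols is $K=hn+1$.

For a light word $u$, let $M(u)$ be the $K\times n$ global encoding matrix of the edge entering relay $u$. For the other words put $M(u)=0$. For a tuple $\mathbf{u}=(u_0,\dots,u_{h-1})$, write
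\[
M(\mathbf{u})=[\,M(u_0)\ \cdots\ M(u_{h-1})\,].
\]
Everything seen by a receiver attached to $\mathbf{u}$ is a function of $xM(\mathbf{u})$. So it can recover the $\ell^{\text{th}}$ symbol of $x$ only if the unit column $\epsilon_\ell\in\F^K$ lies in the column span of $M(\mathbf{u})$.

Let $\alpha(u)$ be the list of all square minors of $M(u)$, including the empty minor, which is $1$. There are $\binom{K+n}{n}\leq D$ of these. Pad the list with zeros to length $D$. Let $L$, $t_0$ and $A$ be given by Lemma~\ref{lem:span}.

\emph{Choice of a message.} Let $S=\{u:\alpha(u)\in L\}$, which contains $A$. Let $R$ be the largest rank of $M(\mathbf{u})$ for $\mathbf{u}\in S^h$, and let $\mathbf{u}^*$ attain it. Since $R\leq hn<K$, some unit column $\epsilon_\ell$ lies outside the column span of $M(\mathbf{u}^*)$. Let $x_i$ be the message which contains the $\ell^{\text{th}}$ symbol of $x$.

Choose rows and columns which give a non-zero minor of order $R+1$ of $[\,M(\mathbf{u}^*)\ \epsilon_\ell\,]$. Consider the minor of $[\,M(\mathbf{u})\ \epsilon_\ell\,]$ in the same rows and columns, for an arbitrary $\mathbf{u}$. Its Laplace expansion along the blocks of columns is a sum of terms, each of which is a constant times one minor of each $M(u_j)$. The minor therefore equals
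\[
\Phi\big(\alpha(u_0),\dots,\alpha(u_{h-1})\big)
\]
for a fixed multilinear form $\Phi$. Evaluation at $\mathbf{u}^*$ shows that $\Phi$ does not vanish identically on $L^h$.

\emph{Choice of a receiver.} For a uniformly random word, the number of zero slots has mean $\theta T$. By \eqref{eq:mcd}, it is less than $3\theta T/4$ with probability at most $e^{-\theta^2T/8}$. This is less than $1/(4h)$, by \eqref{eq:T} and the bound $\sigma\leq\theta T/4$ from \eqref{eq:b}.

Choose $w\in Q^T$ uniformly, and define
\[
w_j(t)=w(t)+j\epsilon_i,\qquad j\in\mathbb{Z}_h,\ t\in\set{T}.
\]
Each $w_j$ is uniform. So the probability that some $w_j$ lies outside $A$, or has fewer than $3\theta T/4$ zero slots, is less than $h(\frac{3}{4h}+\frac{1}{4h})=1$. Fix a $w$ for which neither happens.

Each set $\alpha(B(w_j,t_0))$ spans $L$. Since $\Phi$ is multilinear and not identically zero on $L^h$, there are words $u_j\in B(w_j,t_0)$ with
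\begin{equation}\label{eq:phi}
\Phi\big(\alpha(u_0),\dots,\alpha(u_{h-1})\big)\neq0.
\end{equation}
By \eqref{eq:b}, $t_0\leq\theta T/4$, so all the $u_j$ are light. Also, \eqref{eq:rec} holds in every slot in which each $u_j$ agrees with $w_j$, and there are at most $ht_0\leq b$ other slots. Hence the network has a receiver which is attached to $\mathbf{u}=(u_0,\dots,u_{h-1})$ and demands $x_i$.

\emph{This receiver fails.} Every $\alpha(u_j)$ lies in $L$. So $\mathbf{u}\in S^h$, and $M(\mathbf{u})$ has rank at most $R$. By \eqref{eq:phi}, $[\,M(\mathbf{u})\ \epsilon_\ell\,]$ has rank at least $R+1$. Thus $\epsilon_\ell$ is not in the column span of $M(\mathbf{u})$, and the receiver cannot recover $x_i$. This is a contradiction.
\end{IEEEproof}

Inequality \eqref{eq:main} is preserved under addition. So it also holds for time-sharing among any number of linear solutions, each of edge dimension at most $d$. For $r=1$, it matches Theorem~\ref{thm:ach}.

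\begin{theorem}\label{thm:exact}
Let $m\geq2$, $n\geq1$ and $k\in\mathbb{Z}_{\geq0}^m$. The following are equivalent.
\begin{enumerate}
\item $k\in\mathbb{U}(m,n)$.
\item Every solvable network with $m$ messages has a $(k_1,\dots,k_m;n)$ linear solution over all sufficiently large finite fields.
\item Every network with $m$ messages which is vector linearly solvable over all finite fields has a $(k_1,\dots,k_m;n)$ linear solution over some field.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:ach} shows that 1) implies 2), and 2) clearly implies 3). Assume 3). The network in which each message travels to its receiver over a single edge of its own gives $k_i\leq n$. The network $\mathcal{N}(m,1,n)$ gives $\sum_ik_i\leq2n$.
\end{IEEEproof}

\begin{corollary}
Fix $m\geq2$, $r\geq1$ and $d\geq1$. Consider the networks with $m$ messages which have an $(rn,\dots,rn;n)$ linear solution for some $n$. For each one, divide $mr$ by the best sum rate of a linear solution of edge dimension at most $d$, over any finite field. The supremum of this ratio is exactly $m/2$ when $r=1$. In general it lies between $mr/(r+1)$ and $m$.
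\end{corollary}
\begin{IEEEproof}
The lower bounds follow from Theorem~\ref{thm:converse}, and the upper bound for $r=1$ from Theorem~\ref{thm:ach}. In general, every cut between the node at which $x_1$ enters and a receiver of $x_1$ has at least $r$ edges. By the multicast theorem \cite{Li}, there is an $(r,0,\dots,0;1)$ linear solution over a large field. Its sum rate is $r$.
\end{IEEEproof}

\begin{example}
Let every message be a single field symbol, and let $m=100$. Every solvable network then has a linear solution with $50$ symbols on each edge. The network $\mathcal{N}(100,1,49)$ has no linear solution with $49$ symbols on each edge, over any field. Yet with long messages it needs only one edge symbol for each symbol of a message.
\end{example}

\section{Smallest Demands which Require Vector Solutions}
The networks of the previous section have many receivers. This section shows that three unit demands already separate vector from scalar linear solvability.

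Networks are described by listing their coding edges. The notation $e\leftarrow(f,g)$ means that a node receives copies of $f$ and $g$ and has the single outgoing edge $e$. The node at the end of $e$ forwards it wherever it is used.

Let $\mathcal{P}$ be the following network. The message $x$ enters at a node $s_1$, which has one outgoing edge, also called $x$. The messages $y$ and $z$ enter at a node $s_2$, which has two outgoing edges $p_1$ and $p_2$. The other coding edges are
\begin{align*}
a_1&\leftarrow(x,p_1), & a_2&\leftarrow(x,p_2), & u&\leftarrow(a_1,a_2),\\
v_1&\leftarrow(u,p_1), & v_2&\leftarrow(u,p_2),\\
c_1&\leftarrow(a_1,v_2), & c_2&\leftarrow(a_2,v_1).
\end{align*}
The receiver $t_1$ gets $v_1,v_2$ and demands $x$. The receiver $t_2$ gets $c_1,c_2$ and demands $y$ and $z$.

The network comes from the Pappus configuration. The non-Pappus matroid was used to separate vector from scalar codes in \cite{RoSpGe}, by a construction with many receivers. Here there are only two.

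\begin{lemma}\label{lem:noscalar}
The network $\mathcal{P}$ has no scalar linear solution over any field.
\end{lemma}
\begin{IEEEproof}
Suppose that it has one. The edge $x$ may be taken to carry the message $x$. Both $p_1,p_2$ and $c_1,c_2$ must be bases of the span of $y$ and $z$. Write
\[
a_j=\alpha_jx+\beta_jp_j,\quad u=\lambda_1a_1+\lambda_2a_2,\quad v_j=\gamma_ju+\delta_jp_j.
\]
Then $u=u_0x+u_1p_1+u_2p_2$, where $u_0=\lambda_1\alpha_1+\lambda_2\alpha_2$ and $u_j=\lambda_j\beta_j$ for $j=1,2$.

Let $t_1$ decode by $x=\nu_1v_1+\nu_2v_2$, and put $\tau=\nu_1\gamma_1+\nu_2\gamma_2$. Comparing coefficients gives
\begin{equation}\label{eq:dec}
\tau u_0=1,\qquad\nu_j\delta_j=-\tau u_j\quad(j=1,2).
\end{equation}
Put $\Delta=\gamma_2u_2\delta_1+\gamma_1u_1\delta_2+\delta_1\delta_2$. By \eqref{eq:dec},
\[
\tau\Delta=(-\nu_2\gamma_2-\nu_1\gamma_1+\tau)\delta_1\delta_2=0,
\]
so $\Delta=0$.

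The edge $c_1$ is a combination of $a_1$ and $v_2$ in which $x$ cancels. Unless $\alpha_1=\gamma_2=0$, it is therefore a multiple of
\[
c_1'=\gamma_2u_0a_1-\alpha_1v_2
=\gamma_2\lambda_2\alpha_2\beta_1p_1-\alpha_1(\gamma_2u_2+\delta_2)p_2.
\]
Similarly, unless $\alpha_2=\gamma_1=0$, the edge $c_2$ is a multiple of
\[
c_2'=-\alpha_2(\gamma_1u_1+\delta_1)p_1+\gamma_1\lambda_1\alpha_1\beta_2p_2.
\]
The determinant of $c_1',c_2'$ in the basis $p_1,p_2$ is $-\alpha_1\alpha_2\Delta=0$. So one of the two exceptional cases holds. By symmetry, assume that $\alpha_1=\gamma_2=0$.

Since $u_0\neq0$, it follows that $\alpha_2\neq0$, and so $c_2$ is a multiple of $c_2'$. Also $\tau=\nu_1\gamma_1\neq0$, so \eqref{eq:dec} gives $\delta_1=-\gamma_1u_1$. Hence $c_2'=0$ and $c_2=0$, which is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:vector}
The network $\mathcal{P}$ has a vector linear solution of dimension two over every $\F_q$ with $q\geq4$.
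\end{lemma}
\begin{IEEEproof}
Write the vectors as columns. Choose distinct $g_1,g_2\notin\{0,-1\}$ and $g\notin\{0,1\}$, and put
\[
G=\begin{bmatrix}g_1&0\\0&g_2\end{bmatrix},\qquad
C=\begin{bmatrix}0&1\\g&0\end{bmatrix}.
\]
The matrices $G$, $I+G$, $C$, $I+C$ and $GC-CG$ are invertible. Put $A_1=(I+C)^{-1}$ and $A_2=CA_1$, so that $A_1+A_2=I$. Send $p_1=y$, $p_2=z$, $a_j=x+p_j$, and
\begin{align*}
u&=A_1a_1+A_2a_2=x+A_1p_1+A_2p_2,\\
v_1&=u-(I+G^{-1})A_1p_1,\\
v_2&=u-(I+G)A_2p_2,\\
c_1&=a_1-v_2=A_2p_1+GA_2p_2,\\
c_2&=a_2-v_1=G^{-1}A_1p_1+A_1p_2.
\end{align*}
Then $Gv_1+v_2=(I+G)x$, so $t_1$ decodes. Moreover,
\[
A_2^{-1}c_1-A_1^{-1}Gc_2=A_2^{-1}(GC-CG)A_1p_2.
\]
So $t_2$ finds $p_2$, and then finds $p_1$ from $c_1$.
\end{IEEEproof}

A \emph{session} of rate $r$ is a set of $r$ messages which enter at one node. It has one or more receivers, each of which demands exactly these messages.

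\begin{theorem}\label{thm:sessions}
Fix the number of sessions, the rate of each session and the number of receivers of each session. The following are equivalent.
\begin{enumerate}
\item Every vector linearly solvable network with these parameters is scalar linearly solvable over some finite field.
\item There is only one session, or the sum of the rates is at most two.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If 2) holds, then 1) follows from the multicast theorem \cite{Li} or from Lemma~\ref{lem:pair}. Suppose that 2) fails. Then either there are two sessions with rates $r_1\geq1$ and $r_2\geq2$, or there are three sessions of unit rate.

In the first case, add to $\mathcal{P}$ a further $r_1-1$ edges from $s_1$ to $t_1$ and $r_2-2$ edges from $s_2$ to $t_2$, and raise the rates to $r_1$ and $r_2$. The solution of Lemma~\ref{lem:vector} extends, by routing the new messages on the new edges. In a scalar linear solution, the $r_j$ edges leaving $s_j$ carry a basis of the messages at $s_j$. Restrict the messages to the subspace on which the new edges vanish. This gives a scalar linear solution of $\mathcal{P}$, contrary to Lemma~\ref{lem:noscalar}.

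In the second case, let $y$ and $z$ enter at two new nodes, each with an edge to $s_2$. Replace $t_2$ by a receiver which gets $c_1$ and demands $y$, and a receiver which gets $c_2$ and demands $z$. In Lemma~\ref{lem:vector}, the map from $(p_1,p_2)$ to $(c_1,c_2)$ is invertible. So $s_2$ can choose $p_1$ and $p_2$ such that $c_1=y$ and $c_2=z$. A scalar linear solution would again give one for $\mathcal{P}$.

In both cases, serve each remaining session by its own disjoint component of parallel edges. Feed each further receiver of a session of rate $r$ by $r$ parallel edges from the first receiver of that session. These additions preserve the vector solution and cannot create a scalar one.
\end{IEEEproof}

Lemma~\ref{lem:noscalar} uses the commutativity of the field. The obstruction in the M-network, and in \cite[Lemma 3]{MuRa}, is of another kind: a rank is forced to be a half-integer. Those networks have four messages. The next example shows that three are enough. By Lemma~\ref{lem:pair}, two are not.

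\begin{example}
Take messages $x,y,z$ at separate nodes. For $j=1,2$, take the coding edges
\[
a_j\leftarrow(x,y),\qquad a_j'\leftarrow(a_j,z),\qquad b_j\leftarrow(y,z).
\]
There are five receivers. Those which get $(a_j,b_j)$ demand $y$, those which get $(a_j',b_j)$ demand $z$, and the one which gets $(a_1',a_2')$ demands $x$. Splitting each message into two halves gives the vector routing solution
\[
a_j=(x^{(j)},y^{(1)}),\quad a_j'=(x^{(j)},z^{(1)}),\quad b_j=(y^{(2)},z^{(2)}).
\]

Let $\rho$ satisfy (P1)--(P3), and put $\xi_j=\rho(a_j'\mid y,z)$. Then $\xi_j\leq\rho(a_j\mid y,z)$. Since $(a_j,b_j)$ determines $y$, and $(y,z)$ determines $b_j$,
\[
\kappa\geq\rho(a_j\mid b_j)=\rho(y\mid b_j)+\rho(a_j\mid y,b_j)\geq\rho(y\mid b_j)+\xi_j.
\]
In the same way, $\kappa\geq\rho(z\mid b_j)+\xi_j$. Also,
\[
\rho(y\mid b_j)+\rho(z\mid b_j)\geq\rho(y,z\mid b_j)\geq\kappa.
\]
Hence $\xi_j\leq\kappa/2$. The last receiver gives $\xi_1+\xi_2\geq\kappa$, so $\xi_1=\xi_2=\kappa/2$. Thus the network is discrete polymatroidal exactly for even $\rho_{max}$. In particular, it is not matroidal.
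\end{example}

\section{Discussion}
For solvable networks with $m\geq2$ messages, linear codes of any fixed dimension guarantee a sum rate of exactly two, against the sum rate $m$ of a solution. The whole factor $m/2$ can be gained by vector linear codes, and no enlargement of the field makes up for it. In the language of \cite{MuRa}, the value $\rho_{max}$ of the representable discrete polymatroid cannot be bounded in terms of the number of messages. This remains so if the capacities are multiplied by any factor less than $m/2$.

Three questions are not settled here. First, for fixed $m$ and $r$ the construction has $T=2^{O(d)}$ and $2^{O(T)}$ edges. So the dimension which is shown to be necessary grows only as $\log\log|\mathcal{E}|$, and the true growth is not determined. Second, for $r\geq2$ the worst-case gain is located only between $mr/(r+1)$ and $m$. Third, Theorem~\ref{thm:sessions} shows that dimension one does not suffice for three unit demands. It does not decide whether some fixed dimension suffices for exact vector linear solvability when the number of demands is fixed.

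\end{document}
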